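# Step-Size Exponents for Metropolis-Hastings Methods via the Hellinger Affinity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metropolis-Hastings methods in $\mathbb R^n$ typically need a time-step that shrinks with $n$ if their proposals are to be accepted. Beskos and Stuart determined the critical power of $n$ for random-walk, Langevin, preconditioned and implicit proposals. Their targets are products of algebraically scaled copies of one regular density, and uniformly bounded changes of measure from such products.

This article gives a short proof of all four of their theorems. We assume that the scalar density has finite moments and that its logarithm has three continuous derivatives of polynomial growth. Up to constants, the mean acceptance probability in stationarity lies between a Hellinger affinity and its square, and this affinity factorizes exactly over the coordinates. For a Gaussian reference measure each factor is computed from two $2\times2$ determinants. In general its behaviour follows from the trapezoidal rule and dominated convergence. The proof needs no high-order expansion, no estimate of the mean of the log acceptance ratio, and no central limit theorem.

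**Mathematics Subject Classification (2000).** Primary 65C40; Secondary 60J22.

**Keywords.** MCMC, change of measure from Gaussian, Langevin proposals, acceptance probability, Hellinger affinity.

## 1. Introduction

When a measure on function space is discretized and then sampled by a Metropolis-Hastings method, the admissible time-step depends on the dimension $n$ of the discretization. Beskos and Stuart [1] quantified this dependence in four theorems, which culminate in the case of a bounded change of measure from a Gaussian. Their proof, and the shorter arguments found since (see [7] for a recent one), treat the logarithm of the acceptance ratio for a product target as a sum of independent random variables. The main difficulty is then to track the cancellations in the mean of this sum. We work instead with the expected square root of the ratio. This quantity is an exact product, and it controls the mean acceptance probability from above and from below. A single scalar calculation therefore settles both sides of the threshold.

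Section 2 describes the targets and proposals. Section 3 states the four theorems, numbered as in [1], and relates our argument to earlier work. Section 4 is a summary. The proofs, which use only elementary analysis, are in the Appendix.

## 2. Metropolis-Hastings Methods

### 2.1. Structure of the Target

Let $f=e^g$ be a positive probability density on $\mathbb R$. Fix $\kappa\ge0$ and put $\lambda_i=i^{-\kappa}$. All our targets have the form

$$\pi(x)=\frac1{Z_n}e^{-\Phi_n(x)}\pi_0(x),\qquad \pi_0(x)=\prod_{i=1}^n\frac1{\lambda_i}f\Big(\frac{x_i}{\lambda_i}\Big),\tag{1}$$

where $Z_n$ is the normalizing constant and $\Phi_n$ is measurable with

$$K:=\sup_{n\ge1,\;x\in\mathbb R^n}|\Phi_n(x)|<\infty.\tag{2}$$

Four cases are distinguished in [1].

- **IID Product.** Here $\Phi_n=0$ and $\kappa=0$.
- **Scaled Product.** Here $\Phi_n=0$ and $\kappa$ is arbitrary.
- **Change of Measure from Product.** This is the general case of (1) and (2).
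- **Change of Measure from Gaussian.** Here $f$ is the standard normal density.

We write $\mathcal C_n=\operatorname{diag}\{\lambda_1^2,\dots,\lambda_n^2\}$ and $\mathcal L_n=-\mathcal C_n^{-1}$.

### 2.2. Metropolis-Hastings Algorithm

From the state $x$, the algorithm draws $y$ from a proposal density $q(x,\cdot)$ and moves there with probability

$$a(x,y)=1\wedge\frac{\pi(y)q(y,x)}{\pi(x)q(x,y)}.$$

Otherwise it stays at $x$. For $x\sim\pi$ the mean acceptance probability is

$$\alpha_n:=\mathbb E\,a(x,y)=\iint \big[\pi(x)q(x,y)\big]\wedge\big[\pi(y)q(y,x)\big]\,dx\,dy.\tag{3}$$

Thus $\alpha_n$ is the overlap between the law of $(x,y)$ and the law of $(y,x)$, a standard viewpoint [5, 14].

### 2.3. Proposals for Metropolis-Hastings

Let $\Delta s>0$ be the time-step, let $\xi\sim\mathcal N(0,I)$, and let the preconditioner $\mathcal A$ be $I$ or $\mathcal C_n$. The explicit proposals are

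$$y=x+\beta\,\Delta s\,\mathcal A\,\nabla\log\pi_0(x)+\sqrt{2\Delta s\,\mathcal A}\;\xi.\tag{4}$$

The value $\beta=0$ gives a random walk, and $\beta=1$ gives a Langevin proposal. When $f$ is standard normal we also consider the $\theta$-method

$$y=x+\Delta s\,\mathcal A\big(\theta\mathcal L_ny+(1-\theta)\mathcal L_nx\big)+\sqrt{2\Delta s\,\mathcal A}\;\xi,\qquad\theta\in[0,1].\tag{5}$$

Both act on each coordinate separately. Set

$$u_i=x_i/\lambda_i,\qquad v_i=y_i/\lambda_i,\qquad h_i=\Delta s\,\mathcal A_{ii}/\lambda_i^2.$$

In these variables the $i$-th coordinates of (4) and (5) are the scalar proposals

$$v=u+\beta h\,g'(u)+\sqrt{2h}\,\xi,\tag{6}$$

$$(1+\theta h)\,v=\big(1-(1-\theta)h\big)u+\sqrt{2h}\,\xi,\tag{7}$$

with $h=h_i$ and $\xi\sim\mathcal N(0,1)$. We denote the transition density of either one by $q_h(u,v)$.

## 3. Computational Complexity

Following [1], we take $\Delta s=n^{-\gamma}$ and define

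$$\gamma_0=\min\Big\{\gamma_c\ge0:\ \liminf_{n\to\infty}\alpha_n>0\ \text{ for all }\gamma\ge\gamma_c\Big\},\qquad M(n)=n^{\gamma_0}.$$

In [1], $M(n)$ serves as a heuristic measure of the number of steps that the chain needs. The theorems, there and here, are statements about $\gamma_0$. We assume the following condition, which is weaker than Condition 1 of [1].

**Condition 1.** *The density $f$ has finite moments of every order. The function $g=\log f$ is $C^3$, and $g'$, $g''$, $g'''$ grow at most polynomially.*

Our proofs rest on one function of one variable, the Hellinger affinity between a scalar step and its reversal:

$$\rho(h)=\iint\sqrt{p_h(u,v)\,p_h(v,u)}\;du\,dv,\qquad p_h(u,v)=f(u)\,q_h(u,v).\tag{8}$$

Lemma 1 in the Appendix shows that

$$\tfrac12e^{-2K}\prod_{i=1}^n\rho(h_i)^2\ \le\ \alpha_n\ \le\ e^{2K}\prod_{i=1}^n\rho(h_i).\tag{9}$$

The ingredients of (9) are classical. The comparison of overlap with affinity is Le Cam's inequality [15, Lemma 2.3], and the factorization of the affinity is the basis of Kakutani's theorem [10]. Upper bounds of this kind have also appeared in MCMC. For Gaussian targets, [6, 8] bound the acceptance probability by a power of the acceptance ratio and then integrate. For independence samplers, [9] bounds it by an affinity. The point of the present article is that the two bounds together identify $\gamma_0$, and that $\rho$ is easy to evaluate.

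### 3.1. IID Products

**Theorem 1.** *Assume Condition 1, let $\Phi_n=0$ and $\kappa=0$, and use proposal (4) with $\mathcal A=I$.*

- *If $\beta=0$ then $M(n)=n$.*
- *If $\beta=1$ then $M(n)=n^{1/3}$.*

These exponents are due to Roberts, Gelman and Gilks [12] and Roberts and Rosenthal [13]. For $\beta=1$ the proof in [1] expands the log acceptance ratio to sixth order. It takes from [13] the facts that the first five coefficients have mean zero and that the sixth has negative mean. To show that larger steps are rejected, it uses a further expansion whose order depends on $\gamma$.

Later work [2, 7, 16, 17] avoids the sixth-order calculation. It uses the symmetry of the acceptance ratio to prove that the mean of its logarithm is asymptotically minus half the variance, and then applies a central limit theorem. This is the closest earlier approach, and it also gives the limit of $\alpha_n$ at the critical scaling.

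We share with that work the leading term of the log ratio, the use of dominated convergence, and the exchange of $u$ and $v$. We need neither the mean-variance relation nor the limit theorem. The reason is that $1-\rho(h)$ is the integral of a square, so there is no cancellation to track.

### 3.2. Scaled Products

**Theorem 2.** *Assume Condition 1, let $\Phi_n=0$ and $\kappa\ge0$, and use proposal (4) with $\beta=1$.*

- *If $\mathcal A=I$ then $M(n)=n^{2\kappa+1/3}$.*
- *If $\mathcal A=\mathcal C_n$ then $M(n)=n^{1/3}$.*

The scalings and the preconditioner enter (9) only through the numbers $h_i$, so this theorem requires no new estimate. Limiting acceptance probabilities for scaled products are found in [3, 7].

### 3.3. Change of Measure

**Theorem 3.** *Assume Condition 1 and (2), let $\kappa\ge0$, and use proposal (4) with $\beta=1$.*

- *If $\mathcal A=I$ then $M(n)=n^{2\kappa+1/3}$.*
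- *If $\mathcal A=\mathcal C_n$ then $M(n)=n^{1/3}$.*

A bounded change of measure affects only the constants in (9). Unbounded $\Phi_n$ are treated in [3] under a lower bound together with Lipschitz and growth conditions, which give finer conclusions. A remark at the end of the Appendix shows that, for the value of $\gamma_0$, a lower bound and boundedness in probability under $\pi_0$ are enough.

### 3.4. Change of Measure from Gaussian

**Theorem 4.** *Let $f$ be the standard normal density, assume (2), let $\kappa\ge0$, and use proposal (5).*

- *If $\theta=\frac12$, and $\mathcal A=I$ or $\mathcal A=\mathcal C_n$, then $M(n)=1$.*
- *If $\theta\neq\frac12$ and $\mathcal A=\mathcal C_n$ then $M(n)=n^{1/3}$.*
- *If $\theta\neq\frac12$ and $\mathcal A=I$ then $M(n)=n^{2\kappa+1/3}$.*

The theorem in [1] consists of the cases $\theta=0$ and $\theta=\frac12$. The special role of $\theta=\frac12$ is explained in [4], and general $\theta$ is studied in [11]. Our proof is independent of Theorems 1–3. All three cases are read off from (9) and the identity

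$$\rho(h)=\left(1+\frac{(1-2\theta)^2\,h^3}{8\,(1+\theta h)^2}\right)^{-1/2},\qquad h>0.\tag{10}$$

The power $h^3$ produces the exponent $1/3$, and the factor $1-2\theta$ produces the exceptional case.

## 4. Conclusions

For the targets (1), (2) under Condition 1, the argument has two parts.

- **Dimension.** Inequality (9) accounts for the dimension, the scalings, the preconditioner and the change of measure.
- **Discretization.** The choice of proposal enters through the order $r$ to which $1-\rho(h)$ vanishes at $h=0$. It equals $1$ for the random walk and $3$ for the Langevin proposal. For the $\theta$-method with $\theta=\frac12$ and Gaussian $f$, the function $1-\rho$ vanishes identically.

Inequality (9) is not sharp enough to give the limit of $\alpha_n$ at $\gamma=\gamma_0$, and we do not address diffusion limits. Neither is part of the four theorems. For such results see [3, 7, 12, 13].

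## Appendix. Proof of Theorems

Put $k=\kappa$ if $\mathcal A=I$, and $k=0$ if $\mathcal A=\mathcal C_n$. Then

$$h_i=n^{-\gamma}\,i^{2k}.$$

One lemma reduces every case to the study of $\rho$.

**Lemma 1.** *Consider a target satisfying (1) and (2), with proposal (4) or (5).*

*i) Inequality (9) holds.*

*ii) Suppose that $h^{-r}(1-\rho(h))\to c\in(0,\infty)$ as $h\downarrow0$, for some $r>0$. Then $\liminf_n\alpha_n>0$ for $\gamma\ge2k+1/r$, and $\alpha_n\to0$ for $2k<\gamma<2k+1/r$. Consequently $\gamma_0=2k+1/r$.*

*Proof.* i) Define the probability densities $P(x,y)=\pi_0(x)q(x,y)$ and $P^*(x,y)=P(y,x)$, and put $\alpha_n^0=\iint P\wedge P^*$. By (2) we have $e^{-2K}\le\pi/\pi_0\le e^{2K}$, so (3) gives

$$e^{-2K}\alpha_n^0\le\alpha_n\le e^{2K}\alpha_n^0.$$

Next, $P\wedge P^*\le\sqrt{PP^*}\le\sqrt{(P\wedge P^*)(P+P^*)}$. Integrating, and using the Cauchy-Schwarz inequality on the right, we get

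$$\alpha_n^0\le\iint\sqrt{PP^*}\le\sqrt{2\alpha_n^0}.$$

In the variables $u_i,v_i$ the density $P$ becomes $\prod_ip_{h_i}(u_i,v_i)$. Hence the middle integral equals $\prod_i\rho(h_i)$, and (9) follows.

ii) Let $\gamma>2k$. Then $\max_ih_i=n^{2k-\gamma}\to0$, and $-\log\rho(h)\sim ch^r$ as $h\downarrow 0$. So, for large $n$,

$$-\log\prod_{i=1}^n\rho(h_i)\ \asymp\ \sum_{i=1}^nh_i^r\ =\ n^{-r\gamma}\sum_{i=1}^ni^{2kr}\ \asymp\ n^{1-r(\gamma-2k)},$$

where $\asymp$ means that the ratio of the two sides stays between positive constants. The last expression is bounded if $\gamma\ge2k+1/r$ and tends to infinity otherwise. Apply the lower bound in (9) in the first case and the upper bound in the second. $\square$

**Proof of Theorem 1:**

Let $r=1$ if $\beta=0$, and $r=3$ if $\beta=1$. Since $k=0$, it suffices by Lemma 1(ii) to show that, for the scalar proposal (6),

$$h^{-r}\big(1-\rho(h)\big)\to c\in(0,\infty)\quad\text{as }h\downarrow0.\tag{11}$$

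Take independent $u\sim f$ and $\xi\sim\mathcal N(0,1)$, define $v$ by (6), and set

$$\delta=v-u=\sqrt{2h}\,\xi+\beta hg'(u),\qquad R=\log\frac{p_h(v,u)}{p_h(u,v)}.$$

Expanding the square shows that

$$1-\rho(h)=\frac12\iint\Big(\sqrt{p_h(u,v)}-\sqrt{p_h(v,u)}\Big)^2du\,dv.$$

The integrand is symmetric in $u$ and $v$, while $R$ is antisymmetric. The regions $\{R<0\}$ and $\{R>0\}$ therefore contribute equally, and

$$1-\rho(h)=\mathbb E\Big[\big(1-e^{R/2}\big)^2\,\mathbb I\{R<0\}\Big].\tag{12}$$

We now find the limit of $h^{-r/2}R$ for fixed $(u,\xi)$. Below, $w$ and $w'$ denote points between $u$ and $v$.

- $\beta=0$

The proposal is symmetric, so $R=g(v)-g(u)=\delta\,g'(w)$. Hence

$$h^{-1/2}R\to T:=\sqrt2\,\xi\,g'(u).$$

- $\beta=1$

Here $q_h(u,v)\propto\exp\big(-(\delta-hg'(u))^2/4h\big)$, which gives

$$R=\Big[g(v)-g(u)-\frac\delta2\big(g'(u)+g'(v)\big)\Big]-\frac h4\Big[g'(v)^2-g'(u)^2\Big].$$

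The first bracket is the error of the trapezoidal rule for $\int_u^vg'$. Using the standard formula for this error, and the mean value theorem for the second bracket, we obtain

$$R=-\frac{\delta^3}{12}\,g'''(w)-\frac{h\delta}{2}\,g'(w')g''(w').$$

Hence

$$h^{-3/2}R\to T:=-\frac{\sqrt2}{6}\Big(\xi^3g'''(u)+3\,\xi\,g'(u)g''(u)\Big).$$

In both cases, for $h\le1$ we have $|\delta|/\sqrt h\le\sqrt2\,|\xi|+|g'(u)|$ and $|w|,|w'|\le|u|+|\delta|$. By Condition 1, $h^{-r/2}|R|$ is then bounded by a polynomial in $|u|$ and $|\xi|$ that does not depend on $h$, and this polynomial is square integrable. The integrand in (12) is at most $R^2/4$, so dominated convergence yields

$$h^{-r}\big(1-\rho(h)\big)\to\tfrac14\,\mathbb E\big[T^2\,\mathbb I\{T<0\}\big]=\tfrac18\,\mathbb E\,[T^2]<\infty.$$

The equality holds because $T$ is odd in $\xi$.

It remains to see that the limit is positive. If it were zero, the continuous function $T(u,\xi)$ would vanish identically, since $f>0$. Its coefficient of $\xi$ would then give $g'\equiv0$ when $\beta=0$, and $\big((g')^2\big)'\equiv0$ when $\beta=1$. Either way $g'$ would be constant, and $e^g$ could not be integrable over $\mathbb R$. This proves (11). $\square$

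**Proof of Theorems 2 and 3:**

The function $\rho$ does not depend on $\kappa$, $\mathcal A$ or $\Phi_n$, so (11) holds with $r=3$. Lemma 1(ii) gives $\gamma_0=2k+1/3$. $\square$

**Proof of Theorem 4:**

Write (7) as $v=mu+b\,\xi$, where

$$m=\frac{1-(1-\theta)h}{1+\theta h},\qquad b^2=\frac{2h}{(1+\theta h)^2},\qquad\eta:=m^2+b^2-1=\frac{(1-2\theta)h^2}{(1+\theta h)^2}.$$

Then $p_h(u,v)=C\exp(-\frac12z^\top Bz)$ with $z=(u,v)^\top$. Exchanging $u$ and $v$ exchanges the diagonal entries of $B$. The integrand in (8) is therefore $C\exp(-\frac12z^\top\bar Bz)$, with the same constant $C$, where

$$B=\frac1{b^2}\begin{pmatrix}1+\eta&-m\\-m&1\end{pmatrix},\qquad\bar B=\frac1{b^2}\begin{pmatrix}1+\eta/2&-m\\-m&1+\eta/2\end{pmatrix}.$$

Since $p_h$ integrates to one and $1+\eta-m^2=b^2$,

$$\rho(h)^2=\frac{\det B}{\det\bar B}=\frac{b^2}{b^2+\eta^2/4}.$$

Substituting the values of $b^2$ and $\eta$ gives (10).

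- $\theta=\frac12$

Here $\rho\equiv1$. By (9), $\alpha_n\ge\frac12e^{-2K}$ for every time-step, so $\gamma_0=0$.

- $\theta\ne\frac12$

Here $h^{-3}(1-\rho(h))\to(1-2\theta)^2/16>0$. Lemma 1(ii) gives $\gamma_0=2k+1/3$. $\square$

**Remark.** The proofs are now complete. We add that Theorems 3 and 4 remain true if (2) is replaced by

$$\Phi_n\ge-K\ \text{ for all }n\text{ and some constant }K,\qquad\lim_{t\to\infty}\,\sup_n\,\pi_0(\Phi_n>t)=0.$$

To see this, choose $t_0$ with $\pi_0(\Phi_n>t_0)\le\frac12$ for all $n$. Then $\frac12e^{-t_0}\le Z_n\le e^K$. Hence $\pi\le2e^{K+t_0}\pi_0$ everywhere, and $\pi\ge e^{-K-t}\pi_0$ on $\{\Phi_n\le t\}$. Both marginals of $P\wedge P^*$ are at most $\pi_0$, so (3) gives

$$e^{-K-t}\big(\alpha_n^0-2\pi_0(\Phi_n>t)\big)\ \le\ \alpha_n\ \le\ 2e^{K+t_0}\alpha_n^0.$$

Taking $t$ large shows that $\liminf_n\alpha_n>0$ exactly when $\liminf_n\alpha_n^0>0$. Since $\alpha_n^0$ is the mean acceptance probability for $\Phi_n=0$, the value of $\gamma_0$ is unchanged.
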